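\documentclass[a4paper,11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{\bf\normalsize GUARANTEES FOR LOCAL MAXIMA OF THE CONSTRAINED GAUSSIAN MIXTURE LIKELIHOOD UNDER GENERAL DATA GENERATING PROCESSES}
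\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The likelihood of $K$-component Gaussian mixtures on $\R^p$ with eigenratio at most $\gamma$ is studied for an arbitrary distribution $P$, possibly empirical, that has finite second moments and is not concentrated on $K$ points. Two bounds are shown that do not depend on $P$. First, the gap between a local and the global maximum is bounded explicitly in terms of $p,K,\gamma$, the smallest fitted proportion, and a local information ratio related to the convergence rate of the EM algorithm. Second, for every $b\in(0,1]$, every parameter is the start of a path that loses at most $b$ in mean log-likelihood and ends within $p\log(3p\gamma/b)+\log K$ of the global maximum. If $P$ is a mixture of $K$ well enough separated nonparametric components, every local maximum whose information ratio and proportions are not too small recovers these components. Under a bound on fifth moments it is the global maximum. For Student-$t_\nu$ mixtures and continuous components with logarithmic moments, asymptotic recovery holds with a corrected information ratio if all true proportions exceed $p/(\nu+p)$, and it can fail below this value.
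\end{abstract}

\section{Introduction}\label{sec:intro}

Model-based cluster analysis fits a finite mixture by maximum likelihood (ML) and interprets the fitted components as clusters. In applications the data do not come from the fitted model. Moreover, the Expectation-Maximisation (EM) algorithm \cite{dlr77} can only be expected to deliver a local maximum. The present work asks what can be guaranteed about such a solution without assuming the model.

The Gaussian mixture likelihood is unbounded. A standard remedy is the eigenratio constraint (ERC), which bounds the ratio between the largest and the smallest eigenvalue of all component covariance matrices by a constant $\gamma$ \cite{hathaway85,ingrassia04}. Under the ERC, the \emph{global} maximiser is consistent for its population version under nonparametric distributions $P$ \cite{ggmm15,ch17}. Coretto and Hennig \cite{ch23} extended this theory to mixtures of elliptically symmetric distributions (ESDs). They also showed that the population version recovers the components of $P$ if $P$ is a mixture of $K$ sufficiently separated nonparametric distributions. They conclude by asking for corresponding results on local optima, and for guarantees at a fixed sample size.

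Much of what is known about local optima is negative. Sample likelihoods can have arbitrarily many critical points \cite{ads16}. Answering a question of Srebro \cite{srebro07}, Jin et al.\ \cite{jin16} showed that, with known equal proportions and variances, even the population likelihood of three well separated Gaussians can have arbitrarily bad local maxima. Chen et al.\ \cite{chen20} described the structure of the local maxima in that model under separation; see also \cite{mena26}. Convergence of EM has been established near the true parameter \cite{bwy17} and globally for certain two-component models \cite{xhm16,dtz17}. Xu et al.\ \cite{xhm18} discovered that estimating the proportions can remove bad local maxima for two components, and \cite{univ26} studies univariate mixtures with free proportions. We are not aware of a bound on the suboptimality of local maxima that holds for general $P$, $p$ and $K$.

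Two questions arise for a local maximiser $\theta$ of the mean log-likelihood $L$.
\begin{enumerate}[label=(\textit{\roman*})]
\item Can the behaviour of $L$ around $\theta$ tell us how far $L(\theta)$ is below the global maximum $L_K$?
\item If $P$ has well separated subpopulations, can it tell us whether $\theta$ has found them?
\end{enumerate}
Both answers turn out to be positive when the proportions and covariance matrices are estimated under the ERC. Let $\pi_*$ be the smallest fitted proportion. Let $\iota$ be the smallest eigenvalue of the observed information relative to the complete-data information, for the proportions and means. This is a version of the minimum information ratio, which Windham and Cutler \cite{wc92} proposed for validating mixture analyses. The contributions are as follows.
\begin{enumerate}[label=(\textit{\roman*})]
\item For every $P$ with finite second moments that is not concentrated on $K$ points, every stationary point with $\iota,\pi_*>0$ satisfies
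\[
L_K-L(\theta)\le p\log\frac{41\,p\,\gamma(1+\log\gamma)}{\iota^{3/2}\,\pi_*}+\log K
\]
(Theorem~\ref{thm:gap}). For the same $P$, the depth of the valley that must be crossed to improve on a local maximum is at most $3p\gamma\exp\{-(L_K-L(\theta)-\log K)/p\}$, whenever this number is below one (Theorem~\ref{thm:barrier}). So very bad local maxima are necessarily both nearly degenerate and shallow.

\item Let $P$ have $K$ nonparametric components with root mean square radius $r$ and with means at least $\Delta$ apart. If $\iota$ and $\pi_*$ are not too small, a stationary point misclassifies a fraction of order $r^2/\Delta^2$, with an explicit constant (Theorem~\ref{thm:recovery}). With bounded standardised fifth moments, true proportions bounded below, and $\Delta/r$ large, there is a dichotomy (Theorem~\ref{thm:unique}): the global maximiser has $\iota\ge1/2$, and every other stationary point has $\iota\pi_*^2=O(r^2/\Delta^2)$.

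\item In contrast to the results of \cite{ch23} on global maxima, the choice of the ESD family is decisive. For Student-$t_\nu$ mixtures, asymptotic recovery holds with a corrected information ratio if the true proportions exceed $p/(\nu+p)$, and this threshold is sharp (Theorem~\ref{thm:t}). For some log-concave families it fails already with two components (Proposition~\ref{prop:lc}).
\end{enumerate}
The results in (\textit{i}) and (\textit{ii}) are non-asymptotic and apply to empirical distributions. They do not say that EM finds a good solution, since degenerate bad maxima exist. They say that a bad solution can be recognised from the fit itself. The constants are large and have not been optimised.

The proofs combine two facts. The ERC always permits a common rescaling of all components. By the heat equation, stationarity with respect to this rescaling makes a certain trace of second derivatives in the means vanish. Furthermore, $K$ free proportions can cancel the first-order effect of moving the means on $K$ tight groups of data. Together these produce an almost flat direction unless the fitted scale is comparable to the best $K$-means scale.

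Section~\ref{sec:model} introduces the model and the information ratio. Section~\ref{sec:general} treats general $P$, and Section~\ref{sec:mixture} treats separated mixtures. Other ESD families are considered in Section~\ref{sec:esd}. Section~\ref{sec:examples} shows by examples that the conditions are needed, and Section~\ref{sec:conclusion} discusses open points.

\section{Finite mixture modeling under the eigenratio constraint}\label{sec:model}

Fix $p\ge1$, $K\ge2$ and $\gamma\ge1$, and put $\Gamma=1+\log\gamma$. Except in Section~\ref{sec:esd}, $f(\cdot;\mu,\Sigma)$ is the Gaussian density. For $\theta=(\pi_k,\mu_k,\Sigma_k)_{k\le K}$ write
\[
f_k(x)=f(x;\mu_k,\Sigma_k),\qquad \psi(x)=\sum_k\pi_kf_k(x),\qquad \pi_*=\min_k\pi_k .
\]
Let $\lmin$ and $\lmax$ be the smallest and the largest eigenvalue among all $\Sigma_k$. The parameter space is
\[
\Theta=\Big\{\theta:\ \pi_k\ge0,\ \sum_k\pi_k=1,\ \lmin>0,\ \lmax\le\gamma\lmin\Big\}.
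\]
As $\lmax$ is convex and $\lmin$ is concave, $\Theta$ is convex. The ERC is also convex in the matrices $\Sigma_k^{-1}$.

\subsection{Clustering and the likelihood}

For $X\sim P$ let $L(\theta)=L(\theta,P)=\E\log\psi(X)$ and $L_K=\sup_\Theta L$. If $P$ is an empirical distribution, $L$ is the sample log-likelihood divided by $n$.

\begin{assumption}\label{asm:P}
$\E\|X\|^2<\infty$, and $P$ is not concentrated on $K$ points.
\end{assumption}

Assumption~\ref{asm:P} is in force throughout Sections~\ref{sec:general} and~\ref{sec:mixture}, except for the auxiliary distribution $P_0$. Under it the $K$-means objective
\[
V_K=\min_{c_1,\dots,c_K}\E\min_i\|X-c_i\|^2
\]
is attained \cite{pollard81} and positive. Optimal centers are the means of their cells.

The posterior probabilities are $\tau_k(x)=\pi_kf_k(x)/\psi(x)$, and the cluster $\cl(x,\theta)$ is an index that maximises $\tau_k(x)$. Let $Z$ be a random label with $\Pr[Z=k\mid X]=\tau_k(X)$, conditionally independent of everything else given $X$. Define
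\[
y_k(x)=\Sigma_k^{-1/2}(x-\mu_k),\qquad w(x)^2=\sum_k\tau_k(x)\|y_k(x)\|^2,\qquad D(\theta)=\E\min_{k:\pi_k>0}\|X-\mu_k\|^2 .
\]
The argument $X$ is often omitted inside expectations. Note that
\begin{equation}\label{eq:D}
V_K\le D(\theta)\le\E\|X-\mu_Z\|^2\le\lmax\E w^2 .
\end{equation}

\begin{lemma}\label{lem:lik}
Under Assumption~\ref{asm:P}, for $\theta\in\Theta$:
\begin{enumerate}[label=(\alph*)]
\item $L(\theta)\le-\frac p2\log(2\pi\lmin)-\frac{D(\theta)}{2\gamma\lmin}\le-\frac p2\log\frac{2\pi\e D(\theta)}{p\gamma}$;
\item if $\E\tau_k=\pi_k$ for all $k$, then $L(\theta)\ge-\frac p2\log(2\pi\lmax)-\frac12\E w^2-\log K$;
\item $-\frac p2\log\frac{2\pi\e V_K}{p}-\log K\le L_K\le-\frac p2\log\frac{2\pi\e V_K}{p\gamma}$.
\end{enumerate}
Part (b) and the first inequality in (a) need only finite second moments.
\end{lemma}

\begin{proof}
For (a), use $\psi\le\max_{k:\pi_k>0}f_k$ and then maximise over $\lmin$. For (b), take expectations in
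\[
\log\psi=\sum_k\tau_k(\log\pi_k+\log f_k-\log\tau_k)\ge\sum_k\tau_k(\log\pi_k+\log f_k),
\]
and use $\sum_k\pi_k\log\pi_k\ge-\log K$. The upper bound in (c) follows from (a). For the lower bound take equal proportions, optimal $K$-means centers, and $\Sigma_k=(V_K/p)I$.
\end{proof}

\subsection{Stationary points and the information ratio}

Call $\theta\in\Theta$ \emph{stationary} if $\pi_*>0$ and $L$ has nonpositive derivative along every smooth curve in $\Theta$ starting at $\theta$. This covers all local maximisers with $\pi_*>0$. It also covers all fixed points with $\pi_*>0$ of EM with an exact constrained M-step. The ERC is unaffected by changing proportions and means, and by multiplying all $\Sigma_k$ by a common factor. Hence a stationary point satisfies
\begin{equation}\label{eq:stat}
\E\tau_k=\pi_k,\qquad \E[\tau_ky_k]=0\quad(k\le K),\qquad \E w^2=p .
\end{equation}

A \emph{direction} is $v=(a_k,u_k)_{k\le K}$ with $a_k\in\R$, $u_k\in\R^p$ and $\sum_k\pi_ka_k=0$. It defines the curve $\theta_t$ with proportions $\pi_k(1+ta_k)$, means $\mu_k+t\Sigma_k^{1/2}u_k$ and unchanged $\Sigma_k$. Put
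\[
\|v\|^2=\sum_k\pi_k(a_k^2+\|u_k\|^2),\qquad J(v)=-\frac{d^2}{dt^2}L(\theta_t)\Big|_{t=0},\qquad \iota=\iota(\theta)=\min_{v\ne0}\frac{J(v)}{\|v\|^2}.
\]
Let $h_k=a_k+u_k\T y_k$, $S_v=\sum_k\tau_kh_k$ and $M_k=\E[\tau_ky_ky_k\T]/\pi_k$. Along $\theta_t$, at $t=0$,
\[
\frac{\psi'}{\psi}=S_v,\qquad \frac{\psi''}{\psi}=\sum_k\tau_k\big(2a_ku_k\T y_k+(u_k\T y_k)^2-\|u_k\|^2\big).
\]
Finite second moments justify differentiation under the integral. The first two equations of \eqref{eq:stat} therefore give
\begin{equation}\label{eq:J}
J(v)=\E S_v^2-\sum_k\pi_ku_k\T(M_k-I)u_k=\|v\|^2-\E\Var[h_Z\mid X].
\end{equation}
This is the missing information principle \cite{louis82}. In particular $\iota\le1$, and $\iota\ge0$ at a local maximiser.

\begin{remark}
For a data set, $\iota$ is obtained from the fit by one eigenvalue computation of size $K(p+1)-1$. Since $\|v\|^2$ is the complete-data information, $1-\iota$ is the largest eigenvalue of the Jacobian of the EM update for proportions and means, with the $\Sigma_k$ held fixed \cite{dlr77}. At interior points $\iota$ is at least the information ratio of \cite{wc92}, which minimises over all parameters.
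\end{remark}

\section{Analysis for general $P$}\label{sec:general}

\subsection{The curvature at a stationary point}

Let $W$ be any label with values in $\{1,\dots,K\}$, jointly distributed with $X$. Put
\[
\bar y(x)=\sum_k\tau_k(x)y_k(x),\qquad \Phi(x)=\Big(\frac{\tau_1(x)}{\sqrt{\pi_1}},\dots,\frac{\tau_K(x)}{\sqrt{\pi_K}},\frac{\bar y(x)}{\sqrt p}\Big)\in\R^{K+p}.
\]
The next lemma is the key step. It says that the scores at a non-degenerate stationary point cannot be concentrated near $K$ values.

\begin{lemma}\label{lem:key}
If $\theta$ is stationary, then $\iota\le\E\big\|\Phi(X)-\E[\Phi(X)\mid W]\big\|^2$.
\end{lemma}

\begin{proof}
Write $\Phi(X)-\E[\Phi(X)\mid W]=(\Phi_1,\Phi_2)\in\R^K\times\R^p$. Define $T:\R^K\to\R^K$ by
\[
(Ta)_i=\E\Big[\ind\{W=i\}\sum_ka_k\tau_k\Big].
\]
Suppose first that $Ta=0$ for some $a\ne0$. Summing over $i$ gives $\sum_k\pi_ka_k=0$, so $v=(a,0)$ is a direction, and $\E[S_v\mid W]=0$. Hence $S_v=\sum_k\sqrt{\pi_k}\,a_k\Phi_{1k}$, and $J(v)=\E S_v^2\le\|v\|^2\E\|\Phi_1\|^2$. This proves the claim in this case.

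Otherwise $T$ is invertible. For $j=1,\dots,p$ take $u_k=e_j$, the $j$th unit vector, for all $k$. Choose $a^j\in\R^K$ so that $v_j=(a^j,u)$ satisfies $\E[S_{v_j}\mid W]=0$. By \eqref{eq:stat}, $\sum_k\pi_ka_k^j=\E S_{v_j}=0$, so $v_j$ is a direction.

Let $A$ be the $p\times K$ matrix with entries $\sqrt{\pi_k}\,a_k^j$. Then $\sum_j\|v_j\|^2=\|A\|_F^2+p$, and $(S_{v_j})_{j\le p}=A\Phi_1+\sqrt p\,\Phi_2$. The last equation of \eqref{eq:stat} says that $\sum_k\pi_k\tr(M_k-I)=0$. Summing \eqref{eq:J} over $j$ and applying the Cauchy--Schwarz inequality,
\[
\iota\,(\|A\|_F^2+p)\le\sum_jJ(v_j)=\E\|A\Phi_1+\sqrt p\,\Phi_2\|^2\le(\|A\|_F^2+p)\,\E\big(\|\Phi_1\|^2+\|\Phi_2\|^2\big).\qedhere
\]
\end{proof}

Let $d(x)=\min_k\|y_k(x)\|$. This function is Lipschitz with constant $\lmin^{-1/2}$.

\begin{lemma}\label{lem:lip}
Let $\theta\in\Theta$ with $\pi_*>0$, and put $B=2\log(1/\pi_*)+p\log\gamma$. Let $x,c\in\R^p$, $\delta=\|x-c\|/\sqrt{\lmin}$ and $H\ge(d(c)+1)^2+B$. Then
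\[
\sum_k(\tau_k(x)-\tau_k(c))^2\le H\delta^2,\qquad \|\bar y(x)-\bar y(c)\|\le2H\delta .
\]
\end{lemma}

\begin{proof}
For every $l$ we have $\log(\pi_lf_l)\le\log\psi\le\sum_k\tau_k\log f_k$. The second inequality is the nonnegativity of $\sum_k\tau_k\log(\tau_k/\pi_k)$. Choose $l$ with $\|y_l\|=d$ and use $\det\Sigma_l/\det\Sigma_k\le\gamma^p$. This gives $w^2\le d^2+B$ everywhere.

Let $\delta\le1$. Then $w^2\le H$ on the segment $c+t(x-c)$, $t\in[0,1]$. Put $z_k=\Sigma_k^{-1/2}(x-c)$, so that $\|z_k\|\le\delta$. Along the segment, $g_k:=(\log f_k)'=-y_k\T z_k$ and $\tau_k'=\tau_k(g_k-\bar g)$, where $\bar g=\sum_k\tau_kg_k$. Since $\sum_k\tau_k(g_k-\bar g)^2\le\delta^2w^2$,
\[
\sum_k|\tau_k'|\le\delta w,\qquad \|\bar y'\|=\Big\|\sum_k\tau_kz_k+\sum_k\tau_k(g_k-\bar g)y_k\Big\|\le\delta(1+w^2).
\]
Integration gives both claims.

Let $\delta>1$. The first claim holds because its left side is at most $2$, while $H\ge1+2\log2>2$. For the second, $w(x)^2\le(d(c)+\delta)^2+B\le H\delta^2$, so that $\|\bar y(x)-\bar y(c)\|\le w(x)+w(c)\le2\sqrt H\,\delta$.
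\end{proof}

\begin{proposition}\label{prop:scale}
Let $\theta$ be stationary with $\iota>0$. Let $c_1,\dots,c_K\in\R^p$ and $V=\E\|X-c_W\|^2$. Then
\begin{equation}\label{eq:scale}
\lmin\le\frac{410\,p\,\Gamma^2}{\iota\,\zeta^2}\,V
\end{equation}
holds (a) with $\zeta=\iota\pi_*/2$, and (b) with $\zeta=\min\{\pi_*,\min_i\Pr[W=i]\}$ if this is positive.
\end{proposition}

\begin{proof}
We may assume $\lmin\ge V$. As $\E d(X)^2\le\E w^2=p$, Minkowski's inequality gives
\begin{equation}\label{eq:9p}
\E(d(c_W)+1)^2\le(\sqrt p+2)^2\le9p .
\end{equation}
Let $F=\{i:(d(c_i)+1)^2>9p/\zeta\}$. In both cases $\zeta\le\pi_*$, and $2\log(1/\pi_*)\le1/\pi_*$. Therefore Lemma~\ref{lem:lip} applies with $H=10p\Gamma/\zeta$ at every $c_i$ with $i\notin F$.

If $F$ is empty, Lemmas~\ref{lem:key} and~\ref{lem:lip} give
\[
\iota\le\E\|\Phi(X)-\Phi(c_W)\|^2\le\Big(\frac H{\pi_*}+\frac{4H^2}p\Big)\frac V{\lmin}\le\frac{410\,p\,\Gamma^2V}{\zeta^2\lmin}.
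\]
In case (b), $F$ is empty by \eqref{eq:9p}. It remains to treat case (a) with $F$ nonempty.

Then the conditions $(Ta)_i=0$, $i\notin F$, are at most $K-1$ linear equations. Take a solution with $\sum_k\pi_ka_k^2=1$, and put $S=\sum_ka_k\tau_k$ and $\bar a=\E S$. Applying \eqref{eq:J} to the direction $((a_k-\bar a)_k,0)$ gives
\[
\E S^2\ge\bar a^2+\iota(1-\bar a^2)\ge\iota .
\]
On the other hand, $S^2\le1/\pi_*$, and $\Pr[W\in F]\le\zeta$ by \eqref{eq:9p}. Thus $\E[S^2;W\in F]\le\iota/2$. On each event $\{W=i\}$ with $i\notin F$, $S$ has mean zero. By Lemma~\ref{lem:lip},
\[
\E[S^2;W\notin F]\le\E[(S(X)-S(c_W))^2;W\notin F]\le\frac{HV}{\pi_*\lmin}.
\]
Hence $\iota\lmin\le2HV/\pi_*$, which implies \eqref{eq:scale}.
\end{proof}

\begin{theorem}[Curvature bounds the gap]\label{thm:gap}
Under Assumption~\ref{asm:P}, every stationary $\theta$ with $\iota>0$ satisfies
\[
L_K-L(\theta)\le p\log\frac{41\,p\,\gamma\,\Gamma}{\iota^{3/2}\,\pi_*}+\log K,\qquad D(\theta)\le\frac{1640\,p^2\gamma\,\Gamma^2}{\iota^3\pi_*^2}\,V_K .
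\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:scale}(a) to an optimal $K$-means partition. This gives $\lmin\le1640\,p\,\Gamma^2V_K/(\iota^3\pi_*^2)$. By Lemma~\ref{lem:lik}(b),(c) and \eqref{eq:stat},
\[
L_K-L(\theta)\le\frac p2\log\frac{p\gamma^2\lmin}{V_K}+\log K .
\]
The first claim follows since $1640<41^2$. The second follows from \eqref{eq:D}.
\end{proof}

\subsection{The depth of the valleys}

Theorem~\ref{thm:gap} says nothing about degenerate maxima. We now show that bad maxima are shallow, whether degenerate or not. The formulation in terms of paths follows the literature on neural networks \cite{fb17,vbb19}. All paths are continuous.

\begin{lemma}\label{lem:climb}
Let $G$ be continuous on a convex subset $\Omega$ of a Euclidean space. Let $z\in\Omega$ and $\eta>0$, and assume that $\{G\ge G(z)-\eta\}$ is compact. Then there is a path from $z$ to a local maximiser $z'$ with $G(z')\ge G(z)$, along which $G\ge G(z)-\eta$. Moreover, $z'$ can be chosen so that every point joined to it by a path on which $G$ is constant is a local maximiser as well.
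\end{lemma}

\begin{proof}
Let $U$ be the path component of $z$ in $\{G>G(z)-\eta\}$. By convexity, $U$ is open in $\Omega$ and contains each of its limit points at which $G>G(z)-\eta$. By compactness, $G$ therefore attains its maximum over $U$. Every point of $U$ where it does so is a local maximiser.
\end{proof}

For $\lambda_0>0$ write $\ell(\lambda_0)=-\frac p2\log(2\pi\e\gamma\lambda_0)-\log K$. The next proof uses the gradient function and the support reduction of mixture theory \cite{lindsay83}. It also uses the small perturbation familiar from the weak maximum principle for the heat equation.

\begin{lemma}\label{lem:atoms}
Let $P_0$ be concentrated on at most $K$ points, and put $L_0=L(\cdot,P_0)$. Let $\eta>0$, and let $\theta_1\in\Theta$ have $\lmin\ge\lambda_0>0$. Then there is a path in $\Theta$ from $\theta_1$ to some $\theta_2$ with $L_0(\theta_2)\ge\ell(\lambda_0)-\eta$, along which $\lmin\ge\lambda_0$ and $L_0\ge L_0(\theta_1)-\eta$.
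\end{lemma}

\begin{proof}
Expectations are under $P_0$, whose atoms are denoted by $c_i$. Let $\mathbb B$ be a closed ball whose interior contains the atoms and the means of $\theta_1$. Choose $\eps\in(0,\eta]$ with $\eps\log(\lmin(\theta_1)/\lambda_0)\le\eta/2$. On the convex set
\[
\Omega=\{(\theta,\lambda):\ \theta\in\Theta,\ \lambda\ge\lambda_0,\ \mu_k\in\mathbb B,\ \lambda I\preceq\Sigma_k\preceq\gamma\lambda I\ \text{ for all }k\}
\]
define $G(\theta,\lambda)=L_0(\theta)-\eps\log(\lambda/\lambda_0)$. Its superlevel sets are compact by Lemma~\ref{lem:lik}(a). Apply Lemma~\ref{lem:climb} with $\eta/2$, starting from $(\theta_1,\lmin(\theta_1))$, and call the end point $(\theta_2,\lambda_2)$. Along the path, $L_0\ge G\ge L_0(\theta_1)-\eta$.

Step (a): first-order conditions at $\theta_2$. Varying the positive proportions gives $\E\tau_k=\pi_k$. Suppose $\pi_k>0$ and $\mu_k\ne\E[\tau_kX]/\pi_k$. Then moving $\mu_k$ towards the latter point is feasible and increases $G$. Hence $\mu_k=\E[\tau_kX]/\pi_k$, which is interior to $\mathbb B$. Multiplying $\lambda$ and all $\Sigma_k$ by $\e^{2s}$ gives
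\[
\E w^2-p-2\eps\le0,\qquad\text{with equality if }\lambda_2>\lambda_0 .
\]
If $\lambda_2=\lambda_0$, then Lemma~\ref{lem:lik}(b) gives $L_0(\theta_2)\ge\ell(\lambda_0)-\eps$, as required.

So suppose $\lambda_2>\lambda_0$. Then $\sum_{k:\pi_k>0}\pi_k\tr(M_k-I)=2\eps>0$. Hence there are $k$ with $\pi_k>0$ and a unit vector $u$ with $u\T(M_k-I)u>0$. We derive a contradiction, distinguishing two cases for the matrix $\mathcal T=(\tau_l(c_i))_{i,l}$. It has $K$ columns and at most $K$ rows.

Step (b): $\mathcal T$ has trivial kernel. Then $\mathcal T$ is invertible and all proportions are positive. Take $u_k=u$ and $u_l=0$ for $l\ne k$, and choose $a$ so that $S_v(c_i)=0$ for all $i$. Then $\sum_l\pi_la_l=\E S_v=0$. By \eqref{eq:J}, $J(v)=-\pi_ku\T(M_k-I)u<0$. This contradicts local maximality.

Step (c): $\mathcal T$ has nontrivial kernel. Put $\Sigma^\circ=\Sigma_k$ and $\mathcal D(\mu)=\E[f(X;\mu,\Sigma^\circ)/\psi(X)]$. Then
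\[
\mathcal D(\mu_k+t\Sigma_k^{1/2}u)=1+\tfrac12t^2\,u\T(M_k-I)u+o(t^2),
\]
so $\mathcal D(\mu^\circ)>1$ for some $\mu^\circ\in\mathbb B$.

We can reach a point with a zero proportion without changing any $\psi(c_i)$. Indeed, if all proportions are positive, take $a\ne0$ with $\mathcal Ta=0$. Then $\sum_l\pi_la_l=0$, and we follow $\pi_l(1+ta_l)$ until a proportion vanishes. Next move the parameters of a component with proportion zero linearly to $(\mu^\circ,\Sigma^\circ)$. The path stays in $\Omega$ and $G$ is constant on it, so its end point is a local maximiser.

Now give this component proportion $t$ and multiply the others by $1-t$. The derivative of $G$ at $t=0$ is $\mathcal D(\mu^\circ)-1>0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $c_i=\E[X\mid W=i]$ and $V=\E\|X-c_W\|^2$, and let $P_0$ be the law of $c_W$. For all $\theta\in\Theta$,
\[
-\frac V{2\lmin}\le L(\theta,P)-L(\theta,P_0)\le\sqrt{\frac{V\,\E w(X)^2}{\lmin}}+\frac V{2\lmin}.
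\]
\end{lemma}

\begin{proof}
For any $x,c$ and $z_k=\Sigma_k^{-1/2}(x-c)$, Jensen's inequality gives
\[
\log\frac{\psi(x)}{\psi(c)}\ge\sum_k\tau_k(c)\log\frac{f_k(x)}{f_k(c)}=-\sum_k\tau_k(c)\big(y_k(c)\T z_k+\tfrac12\|z_k\|^2\big).
\]
With $(x,c)=(X,c_W)$ the linear term has mean zero, which gives the lower bound. With $(x,c)=(c_W,X)$, the Cauchy--Schwarz inequality gives the upper bound.
\end{proof}

\begin{theorem}[Bad maxima are shallow]\label{thm:barrier}
Under Assumption~\ref{asm:P}, for every $\theta\in\Theta$ and $b\in(0,1]$ there is a path in $\Theta$ from $\theta$ to some $\theta'$ such that $L\ge L(\theta)-b$ along the path, and
\[
L_K-L(\theta')\le p\log\frac{3p\gamma}b+\log K .
\]
\end{theorem}

\begin{proof}
First vary only the proportions and a common factor $\e^{2s}$ of the covariance matrices. The superlevel sets in these variables are compact by Lemma~\ref{lem:lik}(a), because $V_K>0$. By Lemma~\ref{lem:climb}, a path that loses at most $b$ leads to a point $\theta_1$ with $L(\theta_1)\ge L(\theta)$, $\E\tau_k=\pi_k$ and $\E w^2=p$.

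Put $\lambda_0=4pV_K/b^2$. If $\lmin(\theta_1)\le\lambda_0$, then $L(\theta_1)\ge\ell(\lambda_0)$ by Lemma~\ref{lem:lik}(b), and we take $\theta'=\theta_1$.

Otherwise construct $P_0$ as in Lemma~\ref{lem:compare} from an optimal $K$-means partition. We have $\sqrt{pV_K/\lambda_0}=b/2$ and $V_K/(2\lambda_0)\le b/8$. Hence $L_0(\theta_1)\ge L(\theta_1)-5b/8$, and $L\ge L_0-b/8$ wherever $\lmin\ge\lambda_0$. Follow the path of Lemma~\ref{lem:atoms} with $\eta=b/8$. Along it $L\ge L(\theta_1)-7b/8$, and its end point $\theta'$ has $L(\theta')\ge\ell(\lambda_0)-b/4$.

In both cases Lemma~\ref{lem:lik}(c) gives
\[
L_K-L(\theta')\le p\log\frac{2p\gamma}{b}+\log K+\frac b4 .
\]
Finally, $b/4<p\log(3/2)$.
\end{proof}

\section{Local maxima in the mixture case}\label{sec:mixture}

Let $P=\sum_k\xi_kQ_k(\cdot-\rho_k)$, where $\xi_k>0$ and the $Q_k$ are arbitrary distributions with mean zero and finite second moments. From now on $W$ is the true component label. Put
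\[
\xi_*=\min_k\xi_k,\qquad r^2=\E\|X-\rho_W\|^2,\qquad \Delta=\min_{j\ne k}\|\rho_j-\rho_k\|>0 .
\]
A data set with any partition into $K$ groups with distinct means is a special case.

\begin{lemma}\label{lem:match}
Let $A\ge0$ satisfy $\eps:=(\sqrt A+r)^2/\Delta^2<\xi_*/4$.
\begin{enumerate}[label=(\alph*)]
\item If $D(\theta)\le A$, then $\pi_*>0$, and the components can be numbered so that $\|\mu_k-\rho_k\|^2\le\eps\Delta^2/\xi_*$ for all $k$.
\item If $\theta$ is stationary and $p\lmax\le A$, then in addition $|\pi_k-\xi_k|\le4\eps$ for all $k$, and $\Pr[\cl(X,\theta)\ne W]\le8\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Minkowski's inequality gives $\sum_i\xi_i\min_{k:\pi_k>0}\|\rho_i-\mu_k\|^2\le\eps\Delta^2$. So each $\rho_i$ has the mean of a component with positive proportion within distance $\Delta\sqrt{\eps/\xi_*}<\Delta/2$. These $K$ components are distinct, which proves (a).

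In case (b), \eqref{eq:D} and \eqref{eq:stat} give $D(\theta)\le\E\|X-\mu_Z\|^2\le A$. If $Z\ne W$, then
\[
\|X-\mu_Z\|+\|X-\rho_W\|\ge\|\mu_Z-\rho_W\|>\Delta/2 .
\]
Markov's inequality yields $\Pr[Z\ne W]\le4\eps$. This bounds $|\pi_k-\xi_k|$, because $\pi_k=\Pr[Z=k]$. Finally, $\cl(X,\theta)\ne W$ implies $\tau_W(X)\le1/2$, so that $\Pr[\cl(X,\theta)\ne W]\le2\Pr[Z\ne W]$.
\end{proof}

\begin{theorem}[Recovery]\label{thm:recovery}
Let $\theta$ be stationary with $\iota>0$, and put
\[
\eps=\frac{441\,p^2\gamma\,\Gamma^2}{\iota\,\min\{\pi_*,\xi_*\}^2}\cdot\frac{r^2}{\Delta^2}.
\]
If $\eps<\xi_*/4$, then the components can be numbered so that, for all $k$,
\[
\Pr[\cl(X,\theta)\ne W]\le8\eps,\qquad|\pi_k-\xi_k|\le4\eps,\qquad\|\mu_k-\rho_k\|^2\le\eps\Delta^2/\xi_* .
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:scale}(b) with $c_i=\rho_i$. Since $\iota\le1$, $\min\{\pi_*,\xi_*\}\le1/2$ and $\sqrt{410}+1/2<21$, it gives $(\sqrt{p\lmax}+r)^2\le\eps\Delta^2$. Now use Lemma~\ref{lem:match}.
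\end{proof}

Coretto and Hennig \cite{ch23} keep $\xi_k$ and $Q_k$ fixed and consider $P_m=\sum_k\xi_kQ_k(\cdot-\rho_{mk})$, where $\Delta\to\infty$ as $m\to\infty$. Say that a sequence $\theta_m$ \emph{recovers the central sets} if, for every $R>0$ and all large $m$, the components can be numbered so that $\cl(x,\theta_m)=k$ whenever $\|x-\rho_{mk}\|<R$. This is the property that their Theorem~4 asserts for global maximisers.

\begin{corollary}\label{cor:central}
Let the $Q_k$ have finite second moments, and let $\theta_m$ be stationary for $P_m$. If $\liminf_m\iota(\theta_m)\pi_*(\theta_m)>0$, then $\theta_m$ recovers the central sets.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:scale}(b) and Theorem~\ref{thm:recovery}, $\lmax$ and $\|\mu_k-\rho_{mk}\|$ are bounded. For $j\ne k$, uniformly in $\|x-\rho_{mk}\|<R$,
\[
\log\frac{\tau_k(x)}{\tau_j(x)}\ge\log\pi_*-\frac p2\log\gamma+\frac{\|x-\mu_j\|^2/\gamma-\|x-\mu_k\|^2}{2\lmin}\longrightarrow\infty .\qedhere
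\]
\end{proof}

With a higher moment, local information identifies the global maximiser exactly.

\begin{assumption}\label{asm:five}
For given constants $\xi_0>0$ and $\kappa<\infty$: $\xi_*\ge\xi_0$ and $\E\|X-\rho_W\|^5\le\kappa r^5$.
\end{assumption}

\begin{theorem}[Global optimality]\label{thm:unique}
There is $C=C(p,K,\gamma,\xi_0,\kappa)$ such that the following holds under Assumptions~\ref{asm:P} and~\ref{asm:five} whenever $\Delta\ge Cr$.
\begin{enumerate}[label=(\alph*)]
\item A global maximiser exists and is unique up to numbering. It has $\iota\ge1/2$ and $\pi_*\ge\xi_0/2$.
\item Every other stationary point has $\iota\pi_*^2\le Cr^2/\Delta^2$.
\item Every $\theta\in\Theta$ is joined to a global maximiser by a path along which $L\ge L(\theta)-Cr/\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale so that $r=1$. All constants depend only on $p,K,\gamma,\xi_0,\kappa$. We show the following statements.
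\begin{description}
\item[S1] There is $c_0>0$ such that, for large $\Delta$, at most one stationary point (up to numbering) has $\lmax\le c_0\Delta^2$. Such a point has $\iota\ge1/2$ and $\pi_*\ge\xi_0/2$.
\item[S2] There is $c_1>0$ such that, for large $\Delta$ and $a_0=-\frac p2\log(2\pi c_1\Delta^2)$, the set $\{L\ge a_0\}$ is nonempty and compact. On it, $\pi_*>0$ and $\lmax\le c_0\Delta^2$.
\end{description}

\noindent\emph{Proof of S1.} Arguing by contradiction, it suffices to consider a sequence of distributions with $\Delta\to\infty$ and stationary points with $\lmax=o(\Delta^2)$. We must show that they are eventually unique and satisfy the two bounds.

First, $V_K\ge1/2$ eventually. Indeed $V_K\le1$, so by Lemma~\ref{lem:match}(a) the optimal centers can be numbered with $\|c_k-\rho_k\|=O(1)$. On $\{\|X-\rho_W\|\le\Delta/4\}$ the nearest center is then $c_W$. By Assumption~\ref{asm:five}, the complement contributes $o(1)$ to $\E\|X-c_W\|^2$, which is at least $1$. Hence $V_K\ge1-o(1)$.

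Now \eqref{eq:D} gives $\lmin\ge1/(2p\gamma)$. Lemma~\ref{lem:match} gives $\pi_k-\xi_k\to0$ and $\|\mu_k-\rho_k\|=O(\sqrt{\lmin})$. Thus $\E\|y_W\|^5=O(1)$.

For all $i,k$ we have $\tau_k\le\pi_kf_k/(\pi_if_i)\le C'\exp\{(\|y_i\|^2-\|y_k\|^2)/2\}$. Distinguishing whether or not $\|y_k\|\le2\|y_i\|$, we get $\tau_k\|y_k\|^5\le C''(1+\|y_i\|^5)$. So $\E\|y_Z\|^5=O(1)$ as well. On $\{Z\ne W\}$,
\[
\|y_Z\|+\|y_W\|\ge\|\mu_Z-\mu_W\|/\sqrt{\lmax},
\]
and the right side tends to infinity uniformly. It follows that
\begin{equation}\label{eq:star}
\E\big[\ind\{Z\ne W\}(1+\|y_Z\|^4+\|y_W\|^4)\big]\longrightarrow0 .
\end{equation}
By \eqref{eq:J}, $\|v\|^2-J(v)\le\E(h_Z-h_W)^2=o(1)\|v\|^2$ uniformly in $v$. So $\iota\to1$.

By \eqref{eq:star}, $Z$ can be replaced by $W$ in \eqref{eq:stat} with error $o(1)$. This gives $\Sigma_k^{-1/2}(\rho_k-\mu_k)\to0$, and then $p=\E\|y_W\|^2+o(1)\le1/\lmin+o(1)$.

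Use the coordinates $\pi_k$, $\Lambda_k=\Sigma_k^{-1}$ and $\eta_k=\Lambda_k(\mu_k-\rho_k)$. The stationary points in question eventually lie in the compact convex set $\mathcal K$ defined by the ERC together with
\[
\pi_k\ge\xi_0/2,\qquad\|\eta_k\|\le1,\qquad(2\gamma)^{-1}I\preceq\Lambda_k\preceq2p\gamma I .
\]
The argument for \eqref{eq:star} applies uniformly on $\mathcal K$. In these coordinates,
\[
l_k:=\log(\pi_kf_k)=\log\pi_k+\eta_k\T(x-\rho_k)-\tfrac12(x-\rho_k)\T\Lambda_k(x-\rho_k)-\mathcal A(\eta_k,\Lambda_k).
\]
Here $\mathcal A$ is the Gaussian log-partition function, whose Hessian is positive definite. Moreover,
\[
\nabla^2L=\sum_k\Pr[Z=k]\,\nabla^2l_k+\E\Cov[\nabla l_Z\mid X].
\]
Since $\Pr[Z=k]\ge\xi_0/2$ eventually, the first term is uniformly negative definite on $\mathcal K$. The norm of the second is at most $\E\|\nabla l_Z-\nabla l_W\|^2$. This tends to zero by \eqref{eq:star}, because $\|\nabla l_k\|=O(1+\|y_k\|^2)$. So $L$ is eventually strictly concave on $\mathcal K$ and has at most one stationary point there.

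\medskip\noindent\emph{Proof of S2.} By Lemma~\ref{lem:lik}(a), $L(\theta)\ge a_0$ implies $\lmax\le\gamma c_1\Delta^2$ and $D(\theta)\le p\gamma c_1\Delta^2$. For small $c_1$ and large $\Delta$, Lemma~\ref{lem:match}(a) applies. Thus $\pi_*>0$ and the means are bounded. Also $\lmin$ is bounded away from zero on $\{L\ge a_0\}$, by Lemma~\ref{lem:lik}(a) and $V_K>0$. So this set is compact. It is nonempty for large $\Delta$, because Lemma~\ref{lem:lik}(c) and $V_K\le1$ give
\begin{equation}\label{eq:LK}
L_K\ge-\tfrac p2\log(2\pi\e/p)-\log K .
\end{equation}

\noindent\emph{Conclusion.} By S1 and S2, a global maximiser exists, and up to numbering it is the only local maximiser in $\{L\ge a_0\}$. This proves (a).

Every other stationary point has $\lmax>c_0\Delta^2$. If $\iota>0$, Proposition~\ref{prop:scale}(b) and $\min\{\pi_*,\xi_*\}\ge\xi_0\pi_*$ give (b). If $\iota\le0$, (b) is trivial.

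For (c), apply Theorem~\ref{thm:barrier} with $b=C_1/\Delta$. By \eqref{eq:LK}, the constant $C_1$ can be chosen so that the end point has $L(\theta')\ge a_0+1$. For $\Delta\ge C_1$ we have $b\le1$. Lemma~\ref{lem:climb} with $\eta=b$ continues the path to a local maximiser in $\{L\ge a_0\}$, which is global. The total loss is at most $2b$.
\end{proof}

\begin{remark}
The constant in Theorem~\ref{thm:unique} does not depend on the sample size. Suppose that the groups of a data set satisfy its conditions. Then any stationary point of the sample likelihood with $\iota\pi_*^2>Cr^2/\Delta^2$ is exactly the constrained ML estimator. For $\Delta/r$ large enough, the ML estimator passes this test by part (a).
\end{remark}

\section{Other elliptically symmetric families}\label{sec:esd}

The counterexamples below use the following standard fact, which we call \emph{persistence}. Let $F$ have a critical point $z_0$ with negative definite Hessian. Let the gradients and Hessians of $F_j$ converge to those of $F$, uniformly near $z_0$. Then there is a ball around $z_0$ on which, for large $j$, $F_j$ is strictly concave and has an interior maximiser. These maximisers converge to $z_0$.

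\subsection{Student-$t$ mixtures}

Let $f_k\propto(\det\Sigma_k)^{-1/2}(1+\|y_k\|^2/\nu)^{-(\nu+p)/2}$ with fixed $\nu>0$. Put
\[
\omega(y)=\frac{\nu+p}{\nu+\|y\|^2},\qquad \phi(y)=\Big(\omega(y)\,y,\ \frac{\omega(y)\|y\|^2-p}{\sqrt\nu}\Big)\in\R^{p+1}.
\]
Directions now have a further coordinate $s$. The curve $\theta_t$ has scatter matrices $\e^{2ts/\sqrt\nu}\Sigma_k$, and $s^2$ is added to $\|v\|^2$. With these changes $J$ and $\iota$ are defined as before. The derivative of $\log f_k$ along $\theta_t$ is $(u_k,s)\T\phi(y_k)$. Define
\[
\beta_k=\E[\tau_k\phi_{p+1}(y_k)]/\pi_k,\qquad \beta=\Big(\sum_k\pi_k\beta_k^2\Big)^{1/2}.
\]
At a stationary point $\E\tau_k=\pi_k$, the first $p$ coordinates of each $\E[\tau_k\phi(y_k)]$ vanish, and $\sum_k\pi_k\beta_k=0$. If the ERC is not active, each scatter matrix can be rescaled separately, and then $\beta=0$. We use $\iota-\beta$ as the corrected information ratio.

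\begin{theorem}\label{thm:t}
Consider Student-$t_\nu$ mixtures and the sequence $P_m$. Let the $Q_k$ have no atoms and satisfy $\int\log(1+\|x\|)\,dQ_k<\infty$; they need not have means.
\begin{enumerate}[label=(\alph*)]
\item If $\xi_*>p/(\nu+p)$, then every sequence of stationary points $\theta_m$ with $\liminf_m(\iota-\beta)\pi_*>0$ recovers the central sets.
\item If $\xi_*<p/(\nu+p)$ and $\gamma=1$, then there are $Q_k$, $\rho_{mk}$ and local maximisers $\theta_m$ with $\liminf_m(\iota-\beta)\pi_*>0$ that do not recover the central sets.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $q=\|y\|^2$. Let $\partial_j$, $j\le p+1$, denote differentiation of a component density in the coordinates $(u,s)$. Direct calculation gives
\[
\sum_{j\le p}\frac{\partial_j^2f}f=\omega^2q-p\omega+\frac{2\omega q}{\nu+q},\qquad
\frac{\partial_{p+1}^2f}f=\frac{(\omega q-p)^2}\nu-\frac{2\omega q}{\nu+q}.
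\]
Adding these and using $\omega(\nu+q)=\nu+p$,
\begin{equation}\label{eq:cs}
\sum_{j\le p+1}\frac{\partial_j^2f}f=\omega q-p .
\end{equation}
This is the extension equation of \cite{cs07}, for which $f$ is the Poisson kernel. It takes the place of the heat equation.

Repeat the proof of Lemma~\ref{lem:key} with $\bar y/\sqrt p$ replaced by $\sum_k\tau_k\phi(y_k)/\sqrt{p+1}$. The case of singular $T$ is unchanged. Otherwise use the $p+1$ directions $v_j$ in which $(u_k,s)$ is the $j$th unit vector for all $k$, with $a^j$ chosen as before. By \eqref{eq:cs} and stationarity, the terms $\partial_j^2f_k/f_k$ contribute zero to $\sum_jJ(v_j)$. Only one mixed term remains:
\[
\sum_jJ(v_j)=\sum_j\E S_{v_j}^2-2\sum_k\pi_ka_k^{p+1}\beta_k .
\]
Its absolute value is at most $\beta\|v_{p+1}\|^2$. Hence $\iota-\beta\le\E\|\Phi(X)-\Phi(\rho_{mW})\|^2$.

The function $\phi$ is bounded and Lipschitz, and $\|\nabla_x\log f_k\|\le C\lmin^{-1/2}$, where $C$ denotes constants depending on $p$ and $\nu$. Therefore
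\[
(\iota-\beta)\pi_*\le C\,\E\min\{1,\|X-\rho_{mW}\|^2/\lmin\}.
\]
The law of $X-\rho_{mW}$ does not depend on $m$, so $\lmin$ is bounded above. Also $\pi_*$ is bounded below, since directions in the proportions alone show that $\iota\le1$.

Stationarity in the scale reads
\[
\E\big[\omega(y_Z)\|y_Z\|^2\big]=p,
\]
and $\omega(y)\|y\|^2\to\nu+p$ as $\|y\|\to\infty$. If $\lmin\to0$ along a subsequence, then $\|y_Z\|\to\infty$ in probability, because the $Q_k$ have no atoms. This contradicts the equation. If $\min_k\|\mu_k-\rho_{mi}\|\to\infty$ along a subsequence for some $i$, the left side has limit inferior at least $(\nu+p)\xi_i>p$. This is again a contradiction.

So the eigenvalues stay in a compact subset of $(0,\infty)$, and after renumbering $\|\mu_k-\rho_{mk}\|$ is bounded. On $\{\|x-\rho_{mk}\|<R\}$, $\pi_kf_k$ is then bounded below, while $f_j\to0$ uniformly for $j\ne k$. This proves (a).

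(b) Let $\xi_K=\xi_*$ and $N\sim\mathcal N(0,I)$. Let $Q_1$ be the equal mixture of the laws of $N\pm Re_1$, and let the other $Q_k$ be the law of $N$. Put $\rho_{mk}=kme_1$ for $k<K$, and $\rho_{mK}=m^2e_1$. Define $K$ points and weights by
\begin{align*}
(z_1,\dots,z_K)&=(\rho_{m1}-Re_1,\ \rho_{m1}+Re_1,\ \rho_{m2},\dots,\rho_{m,K-1}),\\
(\xi_1',\dots,\xi_K')&=(\xi_1/2,\ \xi_1/2,\ \xi_2,\dots,\xi_{K-1}).
\end{align*}
Use the coordinates $\mu_k=z_k+u_k$ and $\Sigma_k=\e^{2\sigma}I$, and let $R\to\infty$ and $m/R\to\infty$.

For $X=z_k+N$ we have $\tau_k\to1$. For $X=\rho_{mK}+N$ we have $\tau_k\to\pi_k$ for every $k$. There $\partial_\sigma\log f_k\to\nu$, while all other first and second derivatives of $\log f_k$ tend to zero. All these derivatives are bounded. By dominated convergence, the gradient and Hessian of $L$ converge locally uniformly to those of
\[
F=\sum_k\xi_k'\Big[\log\pi_k-p\sigma-\frac{\nu+p}2\E\log\Big(1+\frac{\e^{-2\sigma}\|N-u_k\|^2}\nu\Big)\Big]+\nu\xi_K\sigma .
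\]
At $u=0$, $F$ is strictly concave in $\sigma$. Its slope decreases from $\nu>0$ to $\nu\xi_K-p(1-\xi_K)$, which is negative by assumption. So $F$ has a critical point with $u=0$ and $\pi_k=\xi_k'/(1-\xi_K)$.

The Hessian there is block diagonal by symmetry, and the blocks for $\pi$ and $\sigma$ are negative definite. The block for $u_k$ is
\[
-\tfrac12(\nu+p)\,\xi_k'\,\Cov\big[\log(1+\e^{-2\sigma}\|N\|^2/\nu),\,N_1^2\big]\,I .
\]
It is negative definite because the logarithm is strictly increasing in $N_1^2$. At this critical point the limiting value of each $\sqrt\nu\,\beta_k$ equals $\partial_\sigma F=0$.

By persistence, for a large fixed $R$ and all large $m$ there are local maximisers with $(\iota-\beta)\pi_*$ bounded away from zero. They assign $z_1$ and $z_2$ to different clusters, although both points are at distance $R$ from $\rho_{m1}$.
\end{proof}

The value $p/(\nu+p)$ is the fraction of distant observations that a $t_\nu$ scale estimate can resist (cf.\ \cite{kt91}). In (b) this robustness allows an entire cluster to be treated as outliers. For the equal proportions in the simulations of \cite{ch23} ($p=2$, $\nu=5$, $K=3$), the threshold condition in (a) holds, since $1/3>2/7$.

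\subsection{Light tails are not sufficient}

\begin{proposition}\label{prop:lc}
Let $p=1$, $K=2$ and $\gamma\ge1$. There are a smooth, symmetric, log-concave density $h$ and a sequence $P_m$ with uniform components such that the following holds for mixtures from the location-scale family of $h$. For large $m$, the likelihood has a local maximiser that assigns both true components to the same cluster. Its proportions are bounded below, and its Hessian, with locations and scales measured in units of $m$, converges to a negative definite matrix.
\end{proposition}

\begin{proof}
Choose $h$ with $h(1)=2c$, $h(2)=c$, $h'(1)=h'(2)=-c$ and $h''(1),h''(2)<0$. To do so, let $-(\log h)'$ be smooth, odd and increasing. Let it take the values $1/2$ at $1$ and $1$ at $2$, have derivative greater than $1$ at both points, and have integral $\log2$ over $[1,2]$. This is possible since $1/2<\log2<1$.

Let the true components be uniform on $[m-1,m+1]$ and $[-m-1,-m+1]$, with proportions $7/12$ and $5/12$. After division by $m$, the likelihood converges with its derivatives to
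\[
F=\tfrac7{12}\log\psi(1)+\tfrac5{12}\log\psi(-1).
\]
Describe a component with location $\mu$ and scale $\sigma$ by $(y,z)=((1-\mu)/\sigma,(1+\mu)/\sigma)$. Then
\[
f(1)+f(-1)=G(y,z):=\tfrac12(y+z)(h(y)+h(z)).
\]
The symmetric function $G$ has a critical point at $(1,2)$. Its Hessian there is
\[
-c\,\mathbf 1\mathbf 1\T+\tfrac32\operatorname{diag}(h''(1),h''(2))\prec0 .
\]
With $q=\psi(1)/(\psi(1)+\psi(-1))$, and $G_k$ the value of $G$ for component $k$,
\[
F=\log(\pi_1G_1+\pi_2G_2)+\big[\tfrac7{12}\log q+\tfrac5{12}\log(1-q)\big].
\]
Place the components at $(1,2)$ and $(2,1)$, with $\pi_1=3/4$. Both scales equal $2/3$, and $q=7/12$, so both terms are critical. The Hessian of the first term is negative semidefinite, and its kernel is the $\pi_1$-axis. The Hessian of the second is a negative multiple of $\nabla q\nabla q\T$, and $\partial q/\partial\pi_1=1/3\ne0$. So the sum is negative definite.

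Persistence applies, restricted to equal scales if $\gamma=1$. At both points $\pm1$ we have $\pi_1f_1>\pi_2f_2$, so both true components go to the first cluster.
\end{proof}

\section{Examples}\label{sec:examples}

We return to Gaussian mixtures. Neither $\iota$, nor $\pi_*$, nor the ERC can be dispensed with. The logarithmic order in Theorem~\ref{thm:barrier} is also correct. Part (a) below adapts the configuration of \cite{jin16}; for duplicated components see also \cite{faa03}.

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $p=1$, $K=3$ and $\gamma=1$, there are distributions with $\Delta/r\to\infty$ and local maximisers with $\iota=0$, $\pi_*\to1/6$ and $L_K-L(\theta)\to\infty$.
\item For every $p$, with $K=2$ and $\gamma=1$, there are $c>0$ and, as $\eps\to0$, distributions and local maximisers $\theta$ with $\iota\to1$ and $\pi_*\in[\eps/2,2\eps]$ such that the following holds. On every path from $\theta$ along which $L\ge L(\theta)-c\eps$, we have $L_K-L\ge(p/2-o(1))\log(1/\eps)$.
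\item Without the ERC, Corollary~\ref{cor:central} fails for $p=1$ and $K=3$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take three equally weighted uniform components of width $1/j$, centered at $-1$, $1$ and $j$. Fix $t=\pi_2/(\pi_2+\pi_3)\in[1/3,2/3]$, and write $\mu_2=j+u_2$ and $\mu_3=j+u_3$. As $j\to\infty$, $L$ converges with its derivatives, uniformly in $t$, to
\[
\tfrac13\sum_{x=\pm1}\log\big(\pi_1f(x;\mu_1,\sigma^2)\big)+\tfrac13\log\Big((1-\pi_1)\big[tf(0;u_2,\sigma^2)+(1-t)f(0;u_3,\sigma^2)\big]\Big).
\]
This function has a critical point at $\pi_1=\sigma^2=2/3$, $\mu_1=u_2=u_3=0$, with a negative definite diagonal Hessian. So for large $j$ and each $t$, $L$ is strictly concave on a fixed ball around this point.

The restriction of $L$ to $u_2=u_3$ does not depend on $t$, and by persistence it has a critical point in the ball. This point is critical without the restriction for every $t$, because the derivatives in $u_2$ and $u_3$ are $t$ and $1-t$ times the derivative in their common value. With $t=1/2$ it is therefore a local maximiser in all parameters, and $\iota=0$. Its likelihood is bounded, whereas $L_K\to\infty$ by Lemma~\ref{lem:lik}(c).

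(b) Let $R=\log(1/\eps)$. Let $P$ have mass $(1-\eps)/2$ at each of $\pm e_1$ and mass $\eps$ at $Re_1$. With $\Sigma_k=\sigma^2I$, consider the compact set
\[
\mathcal B=\{\eps/2\le\pi_2\le2\eps,\ \|\mu_1\|\le1,\ \|\mu_2-Re_1\|\le1,\ 1/2\le p\sigma^2\le2\}.
\]
On $\mathcal B$, the posterior probabilities at the three atoms differ from $0$ or $1$ by less than any power of $\eps$. So, up to $o(\eps)$, $L$ equals
\[
(1-\eps)\log(1-\pi_2)+\eps\log\pi_2-\frac p2\log(2\pi\sigma^2)-\frac{(1-\eps)(1+\|\mu_1\|^2)+\eps\|\mu_2-Re_1\|^2}{2\sigma^2}.
\]
This expression is maximal at $\pi_2=\eps$, $\mu_1=0$, $\mu_2=Re_1$, $p\sigma^2=1-\eps$. On the boundary of $\mathcal B$ it is smaller by at least $2c\eps$, for some $c>0$.

Thus a maximiser $\theta$ of $L$ over $\mathcal B$ is a local maximiser, and $\iota\to1$ by \eqref{eq:J}. Paths from $\theta$ that lose at most $c\eps$ stay in $\mathcal B$, where $L=O(1)$. Finally $V_2\le\eps R^2$, so Lemma~\ref{lem:lik}(c) gives $L_K\ge(p/2-o(1))\log(1/\eps)$.

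(c) Let $Q_1$ be uniform on the union of the two intervals of length $2$ centered at $\pm R$. Let $Q_2=Q_3$ be uniform on $[-1,1]$. Take equal proportions and centers $0$, $m^2-m$, $m^2+m$.

Place two fitted components near $\pm R$. Give the third mean $m^2+mu$ and standard deviation $m\e^s$. As $R\to\infty$ and $m/R\to\infty$, the posterior probabilities approach $0$ or $1$ exponentially fast. Up to a constant, $L$ then converges with its derivatives to the sum of $\frac16\log\pi_1+\frac16\log\pi_2+\frac23\log\pi_3$ and three weighted single-Gaussian log-likelihoods in separate parameters. The limit has a non-degenerate maximum.

By persistence, for a large fixed $R$ and all large $m$ there are unconstrained local maximisers with $\iota\pi_*$ bounded away from zero. They merge the second and third true components.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The eigenratio constraint is usually motivated by the existence of the ML estimator. The results here show that it also ties local properties of the Gaussian mixture likelihood to its global maximum, for any distribution satisfying Assumption~\ref{asm:P}. A very bad local maximum must have a small proportion or a nearly singular information matrix, and it can be left across a shallow valley. For well separated subpopulations, the clustering guarantee of \cite{ch23} carries over to all non-degenerate local maxima. This gives theoretical support to the information ratio as a diagnostic for a fitted clustering.

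Several points remain open. The bounds of Section~\ref{sec:general} allow a gap of order $p\log(p\gamma)+\log K$, so they do not discriminate between nearly equivalent solutions. The dependence of the required separation on $p$ has not been optimised. The best coefficient of $\log(1/b)$ in Theorem~\ref{thm:barrier} lies between $p/2$ and $p$. For Student-$t$ mixtures, we do not know whether the correction $\beta$ is needed when the constraint is active. It would also be useful to turn the paths of Theorem~\ref{thm:barrier} into an efficient modification of EM.

\end{document}
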